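# Partial-Decision Information Can Beat Full Information in Population Games: A Cubic Law in the Network Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask what a society gains when its payoff providers communicate faster. We take the distributed payoff dynamics model of Martinez-Piazuelo, Ocampo-Martinez, and Quijano and multiply its link weights by a gain $g\ge1$. Each population has about $N$ agents, who follow the saturated Smith protocol or a similar pairwise comparison rule. Consider any admissible network and any game of their class with a Lipschitz Jacobian and a regular generalized Nash equilibrium (GNE). We prove that the infinite-population dynamics converge exponentially, at a rate of order at least $g^{-3}$, and that the time-averaged root-mean-square error of the finite society is $O(\min\{g^3/N,N^{-1/2}\})$. Both orders are exact in every such game with constant fitness, the second provided that the GNE is at distance of order $1/N$ from the states the finite society can occupy. In these games, any fixed network gives an error of order $1/N$, whereas the full-information integrator that it emulates gives $N^{-1/2}$.

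## I. INTRODUCTION

Let a society be divided into $P\ge2$ populations. Population $k$ has mass $m^k>0$, $n^k$ strategies, and $N^k$ agents, with $N\le N^k\le2N$. Its strategic distribution $x^k$ lies in the simplex $\Delta^k$ of mass $m^k$, and $x=\operatorname{col}(x^k)\in\Delta=\prod_k\Delta^k$. The finite society is confined to the grid $\Delta_N\subset\Delta$ on which every $x_i^k$ is a multiple of $m^k/N^k$. We work with the games and networks of [1].

*Standing Assumption 1:* The fitness vector is $f(x)=\tilde f(x)-C^\top Cx$, where $C=[C^1,\dots,C^P]$ and $\tilde f(x)=\operatorname{col}(\tilde f^k(x^k))$. The Jacobian $D\tilde f$ is Lipschitz on $\Delta$ and has negative semidefinite symmetric part. There are $c\ge1$ coupling constraints $Ax=b$, where $A=[A^1,\dots,A^P]$ and $b=\sum_kb^k$.

*Standing Assumption 2:* The payoff providers, one per population, communicate over a strongly connected, weight-balanced digraph with Laplacian $gL$. The matrix $L$ is fixed, and $g\ge1$ is the *network gain*.

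*Standing Assumption 3:* Given the current payoffs $p$, each agent of population $k$ switches from $i$ to $j$ at rate $\phi^k(p_j^k-p_i^k)$. The function $\phi^k$ is nondecreasing and Lipschitz, and $\phi^k(d)$ lies between two positive multiples of $\min\{[d]_+,1\}$.

The saturated Smith protocol simulated in [1] is of this type. For $N=\infty$, the society follows the evolutionary dynamics model (EDM)

$$\dot x_i^k=V_i^k(x,p)=\sum_j\big[x_j^k\phi^k(p_i^k-p_j^k)-x_i^k\phi^k(p_j^k-p_i^k)\big].$$

A GNE is a feasible $x^*$ that maximizes $x\cdot f(x^*)$ over the feasible $x\in\Delta$. Let $\mathcal T$ be the space of vectors that sum to zero in each population and vanish outside the support of $x^*$.

*Definition 1 (Regular GNE):* A GNE $x^*$ is regular if the following hold.

- R1) For some $\lambda^*\in\mathbb R^c$, the maximizers of $p^*=f(x^*)-A^\top\lambda^*$ in each population are exactly the strategies used at $x^*$.
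- R2) $A\mathcal T=\mathbb R^c$.
- R3) $\xi\cdot Df(x^*)\xi<0$ for every nonzero $\xi\in\mathcal T$ with $A\xi=0$.

*Standing Assumption 4:* The game has a regular GNE $x^*$.

*Remark 1:* These are the usual strict complementarity, linear independence, and second-order conditions. They do not require strict contractivity. We call the game *linear* if $\tilde f$ is constant and $C=0$. GNE seeking is then a linear program, and regularity means that its solution is unique and nondegenerate. In that case $A:\mathcal T\to\mathbb R^c$ is bijective.

*Problem statement:* The network in [1] stands in for a central provider that measures $Ax-b$ directly, and it imitates that provider better as $g$ grows. Does the society also do better? We determine how $g$ affects the convergence rate of the EDM and the long-run error of the finite society. The contributions are the following.

i) For every game and network above, the rate is at least of order $g^{-3}$, and the error is at most of order $\min\{g^3/N,N^{-1/2}\}$ (Theorem 1).

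ii) For every linear game, both bounds are exact, the second when $x^*$ is at distance of order $1/N$ from $\Delta_N$ (Theorem 2). Thus the error grows cubically with the gain until it reaches the full-information level, at $g$ of order $N^{1/6}$.

*Related work:* Asymptotic stability for infinite populations is proved in [1], without a rate, and finite populations are only simulated there. Primal-dual payoffs under full information are studied in [2]. The storage function we start from comes from [3]–[5].

The approximation of finite populations by the EDM is established over finite horizons in [5], [6]. Steady-state estimates for exponentially stable mean-field models give a root-mean-square error $O(N^{-1/2})$ [7]. The time-averaged bound of [8] needs a passivity surplus, which the Smith protocol lacks.

Saddle flows without strict convexity are usually made to converge by adding an augmentation or a phase lead [9]–[11]. With augmentation, curvature on the constraint subspace suffices for exponential convergence [12]. Here, no penalty on $Ax-b$ is added, and the damping comes from disagreement between the providers. Our proofs use cross terms as in hypocoercivity [13] and a slow-fast change of variables as in [14]. We are not aware of an earlier result relating the finite-population error to the network gain.

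*Notation:* We write $|\cdot|$ for the Euclidean norm. Constants $K,K_1,\dots$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, may depend on the game, the protocols, and $L$. They never depend on $g$, the $N^k$, or the initial state. The subscript $\mathcal T$ denotes orthogonal projection onto $\mathcal T$, and the subscript "off" denotes restriction to the strategies unused at $x^*$. Matrices indexed by providers act blockwise.

## II. CONSIDERED PAYOFF DYNAMICS MODEL (PDM)

Let $\bar C=\operatorname{diag}(C^k)$, $\bar A=\operatorname{diag}(A^k)$, and $\bar b=\operatorname{col}(b^k)$. In stacked form, the PDM of [1] is

$$\begin{aligned}\dot q_1&=-q_1-gLq_1-gL^\top q_2+\bar Cx,&\dot q_2&=gLq_1,\\ \dot q_3&=-gLq_3-gL^\top q_4+\bar Ax-\bar b,&\dot q_4&=gLq_3,\\ p&=\tilde f(x)-P\bar C^\top q_1-\bar A^\top q_3.\end{aligned}\tag{1}$$

Let $\Pi$ subtract the mean over providers. On its range, $L$ is invertible and $L+L^\top$ is positive definite. The means of $q_2$ and $q_4$ are conserved and affect nothing, so we set them to zero. Then $x^*$ has a unique steady state $q^*$ with $q_3^{k*}=\lambda^*$ for all $k$. Define

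$$\xi=x-x^*,\quad e=A\xi,\quad \pi=p-p^*,\quad s=\sum_kq_1^k-Cx^*,\quad\mu=\frac1P\sum_kq_3^k-\lambda^*,$$

$$y=\Pi\operatorname{col}(\sqrt Pq_1,q_3),\qquad h=g\operatorname{col}\big(\sqrt P(q_2-q_2^*),\,q_4-q_4^*\big).$$

With $B=\Pi\operatorname{col}(\sqrt P\bar C,\bar A)$ and $Z=\operatorname{diag}(I,0)$, the PDM becomes

$$\begin{gathered}\dot s=C\xi-s,\qquad\dot\mu=e/P,\qquad\dot y=B\xi-(Z+gL)y-L^\top h,\qquad\dot h=g^2Ly,\\ \pi=\tilde f(x)-\tilde f(x^*)-C^\top s-A^\top\mu-B^\top y.\end{gathered}\tag{2}$$

We regard $\dot s$ and $\dot y$ as functions of the state. We also put

$$z=(\xi,s,\mu,gy,h),\qquad a=\min\{|z|,1\},$$

and let $\iota$ be the total mass on the strategies unused at $x^*$.

In a linear game, $q_1$ and $q_2$ do not affect the payoffs, and we discard them. For these games we also allow $g=\infty$, meaning the full-information PDM

$$\dot\lambda=(Ax-b)/P,\qquad p=f-A^\top\lambda.\tag{3}$$

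It is (2) with $y$ and $h$ deleted.

The next lemma shows that the network detects every motion within the support that the curvature of the game misses. Let $H$ be the symmetric part of $D\tilde f(x^*)$.

*Lemma 1:* The map $\xi\mapsto(H\xi,C\xi,B\xi,\xi_{\rm off})$ is injective on the vectors that sum to zero in each population.

All proofs are given in the Appendix.

## III. RATE AND ACCURACY ANALYSIS

A switch from $i$ to $j$ in population $k$ moves $x$ by a vector $u$ with $|u|\asymp1/N$. It occurs at rate $\nu=(N^kx_i^k/m^k)\phi^k(p_j^k-p_i^k)$. Write

$$v=V(x,p),\qquad r=\sum_{k,i,j}x_i^k\phi^k(p_j^k-p_i^k).$$

Summing over switches gives $\sum\nu u=v$ and $\sum\nu\asymp Nr$. If $\dot F$ denotes the derivative of $F$ along the EDM-PDM pair, the generator of the finite society is

$$\mathcal LF=\dot F+\sum\nu\,\big[F(x+u)-F(x)-\nabla_xF\cdot u\big].\tag{4}$$

For $N=\infty$ we set $\mathcal LF=\dot F$. We use Dynkin's formula $\mathbb EF(z(T))-F(z(0))=\int_0^T\mathbb E\,\mathcal LF\,dt$. It also holds when $F$ is only locally Lipschitz in the PDM state, with time derivatives taken almost everywhere [15]. Integrability is automatic, since the rates are bounded and the state is bounded on bounded time intervals.

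Let $\Phi^k(d)=\int_0^d\phi^k$, and define

$$S(x,p)=\sum_{k,i,j}x_i^k\Phi^k(p_j^k-p_i^k),\qquad\sigma=-\nabla_xS\cdot v.$$

*Lemma 2:* We have $\nabla_pS=v$ and $\sigma\ge0$. For all $\tau\in(0,1]$,

$$|v|^2\lesssim r^2\lesssim S\asymp p\cdot v,\qquad S\lesssim\tau^2+\sigma/\tau,\qquad\max_{x'\in\Delta}(x'-x)\cdot p\lesssim S+\sqrt S.\tag{5}$$

Moreover, there is a constant $\varepsilon_0\in(0,1)$ such that, when $a\le\varepsilon_0$, every strategy used at $x^*$ has mass $\asymp1$ and

$$S\asymp|\pi_{\mathcal T}|^2+\iota,\qquad|v_{\rm off}|+|p^*\!\cdot v|+|p^*\!\cdot\xi|\lesssim\iota\lesssim\sigma,\qquad\dot\iota\le-\iota/K.\tag{6}$$

The total storage and its dissipation are

$$W=S+\tfrac12\big(|\dot s|^2+|e|^2/P+|\dot y|^2+|gLy|^2\big),$$

$$\mathcal D=\sigma-v\cdot D\tilde f(x)v+|\dot s|^2+\dot y\cdot(Z+gL)\dot y.$$

The four terms of $\mathcal D$ are nonnegative, and the last is $\gtrsim g|\dot y|^2$.

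*Lemma 3:* The GNE is unique, $a^2\lesssim W$, and $\mathcal LW\le-\mathcal D+Kr/N$.

The noise term is proportional to $r\lesssim\sqrt W$, because agents stop switching near equilibrium. This makes an error below $N^{-1/2}$ possible, provided that the dissipation controls $W$ on average.

*Proposition 1:* For $1\le g<\infty$ there is a function $U\ge g^3W$ such that

$$\mathcal LU\le-W/2+Kg^6/N^2\qquad(1\le N\le\infty),$$

and $U\lesssim g^3W$ wherever $a\le\varepsilon_0$. For $N<\infty$ there is also a function $U'\ge0$ with $\mathcal LU'\le-W/2+K/N$. The latter statement holds for (3) as well.

For the lower bounds, we isolate a part of the storage that a fast network barely dissipates. Consider a linear game. On pairs of vectors in the range of $\Pi$, define

$$M=\begin{bmatrix}-L&-L^\top\\L&0\end{bmatrix}.$$

An eigenvector of $M$ whose eigenvalue has nonnegative real part must have zero first block, as $L+L^\top\succ0$. The first row then forces the second block to vanish too. Hence $M$ is Hurwitz, and we can fix $\Lambda\succ0$ with $\Lambda M+M^\top\Lambda=-I$. Set

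$$\Psi(\pi)=S(x^*,p^*+\pi),\quad w=(\dot y,gLy),\quad\psi=\big(0,-L^{-\top}B\nabla\Psi\big),\quad\eta=w+\psi/g,$$

$$F_\kappa=\Psi+\frac{|e|^2}{2P}+\frac{|w|^2-|\eta|^2}{2}+\kappa\,\eta\cdot\Lambda\eta.$$

For $g=\infty$, take $w=\eta=0$ and omit all terms containing $\eta$.

*Lemma 4:* In a linear game, for $|\kappa|\le1$,

$$\dot F_\kappa=-\kappa g|\eta|^2+O\big(|\eta|(|e|+|\eta|)/g\big)+O\big((|e|+|\kappa||\eta|)(a^2+\iota)\big).\tag{7}$$

If $0<\kappa\le1$ and $g\ge K/\sqrt\kappa$, then, uniformly in $\kappa$ and for all $x$, even outside $\Delta$,

$$F_\kappa\asymp\Psi+|e|^2+\kappa|\eta|^2.\tag{8}$$

We can now state the main results. For $N=\infty$, let $\gamma(g)$ be the infimum, over initial states, of $\liminf_{t\to\infty}(-t^{-1}\log|z(t)|)$. For $N<\infty$, let $\underline{\rm err}$ and $\overline{\rm err}$ be the lower and upper limits, as $T\to\infty$, of

$$\Big(\frac1T\int_0^T\mathbb E|x(t)-x^*|^2\,dt\Big)^{1/2}.$$

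**Theorem 1:** Under Standing Assumptions 1–4, for all $1\le g<\infty$, all $N$, and all initial states,

$$\gamma(g)\gtrsim g^{-3},\qquad\overline{\rm err}\lesssim\min\{g^3/N,\;N^{-1/2}\}.$$

**Theorem 2:** Suppose in addition that the game is linear.

i) For $1\le g<\infty$, we have $\gamma(g)\asymp g^{-3}$. Under (3), some EDM trajectories satisfy $\liminf_{t\to\infty}t|z(t)|>0$.

ii) Fix $\delta_0>0$ and suppose that $\operatorname{dist}(x^*,\Delta_N)\ge\delta_0/N$. Then, for all $1\le g\le\infty$ and all initial states,

$$\underline{\rm err}\asymp\overline{\rm err}\asymp\min\{g^3/N,\;N^{-1/2}\},$$

with constants that may also depend on $\delta_0$.

*Remark 2:* The grid condition is mild. By R2), some fraction $x_i^{k*}/m^k$ lies in $(0,1)$. For small $\delta_0$, the condition therefore holds for at least one of any two consecutive values of $N^k$. Whenever it holds, no payoff mechanism can have an error below $\delta_0/N$. For fixed $g$, Theorem 1 is then of optimal order in every game considered.

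*Remark 3:* The comparison is with the integrator (3), which is the limit of (1) for large gains. A central provider could recover the error $O(1/N)$, for instance by simulating (1).

## IV. AN ILLUSTRATIVE EXAMPLE

Take two populations of unit mass, each with $N$ vehicles and two routes. Let $f=0$ and $\phi^k(d)=\phi(d)=\min\{[d]_+,1\}$. The constraints $x_1^1+x_1^2=1$ and $x_1^1-x_1^2=0$ fix the load of the first route and share it equally. The GNE has all entries $1/2$ and is regular. The grid condition holds for odd $N$.

Join the providers by a two-way link of weight $g$. Linearizing the EDM-PDM pair gives, for each population, the characteristic equation

$$(2\zeta^2+1)(\zeta^2+2g\zeta+4g^2)+\zeta^2=0.$$

Its roots near $\pm\mathrm i/\sqrt2$ have real part $-1/(64g^3)+O(g^{-4})$. The correction of order $g^{-2}$ is imaginary, so it shifts the frequency without damping the oscillation. This explains the exponent three.

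Under (3), the populations decouple. If $X$ vehicles of a population use the first route, their payoff difference obeys $\dot d=1/2-X/N$. The law proportional to $\binom NXe^{-2N\Phi(|d|)}$ is invariant. Indeed, switches change its density at relative rate $(2X-N)\operatorname{sgn}(d)\phi(|d|)$, and the motion of $d$ contributes the opposite amount. (See [16] for related product forms.)

In this stationary regime, $\mathbb E|x-x^*|^2=1/N$ exactly, as if every driver tossed a coin. With a link of any fixed gain, the long-run mean-square error of the same drivers is $O(1/N^2)$.

## V. CONCLUDING REMARKS

At a regular GNE, the disagreement between the payoff providers of [1] supplies whatever damping the game lacks. It yields exponential convergence and holds a finite society at the scale of a single agent. In linear games, faster communication removes this damping according to a cubic law. Our finite-population bounds concern time averages, and their constants depend on the graph. The dependence on $P$ and the behavior at nonregular equilibria remain open.

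## APPENDIX

### A. Proof of Lemma 1

Let $\xi$ lie in the kernel. Then $\xi\in\mathcal T$, and each block $\xi^k$ is annihilated by the corresponding diagonal block of $H$. Since $B\xi=0$, neither $C^k\xi^k$ nor $A^k\xi^k$ depends on $k$. As $C\xi=0$, every $C^k\xi^k$ vanishes.

For $k\ne\ell$, let $\xi'$ have block $k$ equal to $\xi^k$, block $\ell$ equal to $-\xi^\ell$, and all other blocks zero. Then $\xi'\in\mathcal T$, $A\xi'=0$, and

$$\xi'\cdot Df(x^*)\xi'=\xi'\cdot H\xi'-|C\xi'|^2=0.$$

By R3), $\xi'=0$. Since $P\ge2$, it follows that $\xi=0$. ∎

### B. Proof of Lemma 2

We omit population indices and write $d=[p_j-p_i]_+$. Differentiation gives $\nabla_pS=v$ and, as in [3],

$$\sigma=\sum_{i,j}x_i\phi(d)\sum_l\big[\Phi(p_l-p_i)-\Phi(p_l-p_j)\big]\ge\sum_{i,j}x_i\phi(d)\Phi(d).$$

Also $p\cdot v=\sum x_i\phi(d)d$. Therefore

$$r\asymp\sum x_i\min\{d,1\},\qquad S\asymp p\cdot v\asymp\sum x_i\min\{d^2,d\},\qquad\sigma\gtrsim\sum x_i\min\{d^3,d\}.$$

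Now (5) follows from the Cauchy–Schwarz inequality and the bounds

$$\min\{d^2,d\}\le\tau^2+\min\{d^3,d\}/\tau,\qquad d\le\min\{d,1\}+\min\{d^2,d\}.$$

For (6), note that $|\pi|\lesssim|z|$. When $a$ is small, R1) implies that no agent leaves the support of $x^*$, and that agents outside it face a payoff gap $\asymp1$. Within the support, $p^*$ is constant in each population, so $d=[\pi_j-\pi_i]_+$. Splitting the sums accordingly gives (6). ∎

### C. Proof of Lemma 3

By (2),

$$\dot S=-\sigma+v\cdot\big(D\tilde f(x)v-C^\top\dot s-A^\top e/P-B^\top\dot y\big).$$

Also $\ddot s=Cv-\dot s$, $\dot e=Av$, and $\ddot y=Bv-(Z+gL)\dot y-g^2L^\top Ly$. These identities give $\dot W=-\mathcal D$. With the PDM state fixed, $\nabla_xW$ is Lipschitz in $x$, uniformly in that state and in $g$. Hence the sum in (4) is $O(r/N)$.

To prove $a^2\lesssim W$, put $\lambda=\lambda^*+\mu$. From (2),

$$|gy|\lesssim\sqrt W,\qquad|s|+|h|\lesssim|\xi|+\sqrt W,\qquad p=f(x)-A^\top\lambda+O(\sqrt W).\tag{9}$$

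Consider the linear map

$$(\xi,\mu)\mapsto\big((Df(x^*)\xi-A^\top\mu)_{\mathcal T},\;A\xi,\;\xi_{\rm off}\big),$$

where $\xi$ sums to zero in each population. It is injective: on its kernel, pairing the first component with $\xi$ gives $\xi=0$ by R3), and then $\mu=0$ by R2). If $|\xi|+|\mu|+W$ is small, (6) and (9) bound its value by $K(\sqrt W+|\xi|^2)$. Thus $|z|\lesssim\sqrt W$ in that region.

The Karush–Kuhn–Tucker (KKT) pairs $(x,\lambda)$ solve the variational inequality on $\Delta\times\mathbb R^c$ for the continuous monotone map $(A^\top\lambda-f(x),\,b-Ax)$. They therefore form a convex set [17, Thm. 2.3.5]. Each pair yields a state with $W=0$, so the local estimate shows that $(x^*,\lambda^*)$ is isolated, hence unique. Every GNE has a multiplier, so the GNE is unique too.

It remains to show that $(\xi,\mu)\to0$ along any sequence of states and gains with $W\to0$. Along such a sequence $e\to0$. By (5) and (9),

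$$\max_{x'\in\Delta}(x'-x)\cdot(f(x)-A^\top\lambda)\to0.$$

By R2), $A\Delta$ contains a ball of some radius $\epsilon>0$ around $b$. For $\lambda\ne0$, choosing $Ax'=b-\epsilon\lambda/|\lambda|$ gives $(\epsilon-|e|)|\lambda|\le K$. So $\lambda$ is bounded, and every limit point of $(x,\lambda)$ is the KKT pair.

Hence $a^2\lesssim W$ for small $W$. For the other states, $a\le1$ suffices. ∎

### D. Proof of Proposition 1

Since $\Delta$ is bounded, Lemma 3 and (9) give $|\xi|+|s|+|gy|+|h|\lesssim\sqrt W$ everywhere.

*Step 1: $S$ controls $W$.* Define

$$X_1=\mu\cdot e-p^*\!\cdot\xi,\qquad X_2=h\cdot Ly.$$

By (2), $A^\top\mu-p^*=\beta-p$ with $|\beta|\lesssim\sqrt W$. Both functions are affine in $x$, so

$$\mathcal LX_1=|e|^2/P+(\beta-p)\cdot v=|e|^2/P+O(\sqrt{WS}),$$

$$\mathcal LX_2=|gLy|^2+h\cdot L\dot y=|gLy|^2+O(\sqrt{W\mathcal D/g}).\tag{10}$$

Substituting into the definition of $W$ and using Young's inequality yields

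$$W\le\mathcal L(X_1+X_2)+K(S+\mathcal D).\tag{11}$$

Clearly $|X_2|\lesssim W/g$. If $a\le\varepsilon_0$, then $|X_1|\lesssim a^2+\iota\lesssim W$. Otherwise $W\gtrsim1$, and the last bound in (5) gives $X_1=\xi\cdot(\beta-p)\le KW$.

For $N<\infty$, set $U'=K_1\sqrt N\,W-X_1-X_2$ with $K_1$ large, so that $U'\ge0$. Combine (11), Lemma 3, and (5) with $\tau=N^{-1/2}$ to obtain

$$\mathcal LU'\le-W+K/N+K\sqrt{W/N}.$$

Young's inequality proves the claim about $U'$. Lemma 3 and this argument also apply to (3), after deleting $y$ and $h$.

*Step 2: the dissipation controls $S$.* Let $G$ be a linear left inverse of the map in Lemma 1, and set

$$\rho=\xi-G(H\xi,\,s,\,L^\top h,\,\xi_{\rm off})=G\big(0,\,\dot s,\,\dot y+(Z+gL)y,\,0\big).$$

The second expression gives $|\rho|\lesssim\sqrt W$ and $|\rho|\lesssim\sqrt{\mathcal D}+|gLy|$. The first gives

$$\mathcal L\rho=v-G(Hv,\,\dot s,\,g^2L^\top Ly,\,v_{\rm off}).$$

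Let $\chi(\pi)=\pi/\sqrt{1+|\pi|^2}$ and $X_3=\chi(\pi)\cdot\rho$. We have $|\chi|\lesssim a$, so $|X_3|\lesssim W$. Also

$$|\mathcal L\chi|\lesssim r+|\dot s|+|e|+|\dot y|\lesssim\sqrt W.$$

The simultaneous jumps of $\chi$ and $\rho$ contribute $O(r/N)$ to $\mathcal LX_3$. Thus

$$\chi\cdot v\le\mathcal LX_3+K\sqrt W\big(\sqrt{\mathcal D}+g^2|Ly|+|Hv|+|v_{\rm off}|\big)+Kr/N.\tag{12}$$

We claim that for every $\delta>0$,

$$|p\cdot v-\chi\cdot v|+|Hv|^2+|v_{\rm off}|^2\le\delta W+K_\delta\mathcal D.\tag{13}$$

First suppose $a\le\varepsilon\le\varepsilon_0$. Then $|v|\lesssim a$ and $|\chi-\pi|\lesssim a^3$. Moreover,

$$|Hv|^2\lesssim-v\cdot Hv\le\mathcal D+Ka^3.$$

By (6), the left side of (13) is $\lesssim\mathcal D+a^3\lesssim\mathcal D+\varepsilon W$. Fix $\varepsilon$ small in terms of $\delta$.

If instead $a>\varepsilon$, then $W\gtrsim\varepsilon^2$. By (5), the left side is $\lesssim S+\sqrt S\lesssim\tau+\sigma/\tau^2$. Taking $\tau$ to be a small multiple of $\delta\varepsilon^2$ proves (13).

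From (5), (12), (13), and Young's inequality, for every $\delta>0$,

$$S\le K_2\mathcal LX_3+\delta W+K_\delta\big(\mathcal D+g^4|Ly|^2\big)+Kr/N.\tag{14}$$

Multiplying the identity for $\mathcal LX_2$ in (10) by $g^2$ gives, for every $\delta'>0$,

$$g^4|Ly|^2\le\mathcal L(g^2X_2)+\delta'W+K_{\delta'}g^3\mathcal D.\tag{15}$$

*Step 3: combination.* Insert (14) and (15) into (11), choosing first $\delta$ and then $\delta'$ small. We obtain

$$W\le\mathcal LX+Kg^3\mathcal D+Kr/N,$$

where $X$ is a combination of $X_1$, $X_2$, $g^2X_2$, and $X_3$ with positive constant coefficients. Hence $X\le KgW$ everywhere, and $|X|\le KgW$ when $a\le\varepsilon_0$.

Set $U=K_3g^3W-X$ with $K_3$ large. This function has the stated bounds. By Lemma 3 and $r\lesssim\sqrt W$,

$$\mathcal LU\le-W+Kg^3\sqrt W/N.$$

Young's inequality completes the proof. ∎

### E. Proof of Lemma 4

In a linear game, $\pi=-A^\top\mu-B^\top y$ does not depend on $x$. Since $V$ is linear in its first argument, $v=\nabla\Psi+V(\xi,p)$. By R1), $V(\xi,p^*)=O(\iota)$. Therefore

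$$|V(\xi,p)|\lesssim|\xi|\min\{|\pi|,1\}+\iota\lesssim a^2+\iota.$$

The difference $|w|^2-|\eta|^2$ does not depend on $x$, because $\psi$ has zero first block. Thus $|\nabla_xF_\kappa|\lesssim|e|+|\kappa||\eta|$, and $V(\xi,p)$ accounts for the last term of (7).

It remains to differentiate with $\dot x$ replaced by $\nabla\Psi$. As $M\psi=(B\nabla\Psi,0)$, we then have

$$\dot w=gMw+(B\nabla\Psi,0)=gM\eta,\qquad\dot\eta=gM\eta+\dot\psi/g.$$

As in Lemma 3, the derivative of $\Psi+|e|^2/(2P)+|w|^2/2$ is $-g\,\dot y\cdot L\dot y$. The first block of $\eta$ is $\dot y$, so the derivative of $|\eta|^2/2$ is $-g\,\dot y\cdot L\dot y+\eta\cdot\dot\psi/g$. The two dissipation terms cancel in $F_\kappa$, leaving

$$-\kappa g|\eta|^2+(2\kappa\Lambda\eta-\eta)\cdot\dot\psi/g.$$

Since $\nabla\Psi$ is Lipschitz, $|\dot\psi|\lesssim|\dot\pi|\lesssim|e|+|\eta|$ almost everywhere. This proves (7).

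Finally, $|\psi|^2\lesssim\Psi$ by (5), and

$$\tfrac12(|w|^2-|\eta|^2)=-\eta\cdot\psi/g+|\psi|^2/(2g^2).$$

The bound $|\eta\cdot\psi|/g\le\Psi/2+K|\eta|^2/g^2$ gives (8). ∎

### F. Proof of Theorem 1

For $N=\infty$, Proposition 1 gives $\int_0^\infty W\,dt<\infty$. As $W$ is nonincreasing, $W\to0$. Eventually $a\le\varepsilon_0$, and then $\dot U\le-U/(Kg^3)$. Since $a^2\lesssim W\le U$, we obtain $\gamma(g)\gtrsim g^{-3}$.

For $N<\infty$, Dynkin's formula gives

$$\frac1T\int_0^T\mathbb EW\,dt\le\frac{2U(z(0))}T+\frac{Kg^6}{N^2}.$$

The function $U'$ gives the analogous bound with last term $K/N$. Use $|\xi|^2\lesssim W$ and let $T\to\infty$. ∎

### G. Proof of Theorem 2

*Part i).* For $g$ in a bounded range, the vector field is uniformly Lipschitz in $z$, so $\gamma(g)\lesssim1$. We may therefore assume that $g$ is large.

Start from a small nonzero $\xi\in\mathcal T$, with $\mu=0$, $y=0$, and $L^\top h=B\xi$. Initially $W=F_{-1}=|e|^2/(2P)>0$. By Lemma 3 and (6), the trajectory keeps $a\le\varepsilon_0$ and $\iota=0$. Along it, $S\asymp\Psi$, so (8) gives

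$$a^2\lesssim W\lesssim F_1\lesssim a^2.$$

By (7), Young's inequality, and $F_1=F_{-1}+2\eta\cdot\Lambda\eta$,

$$\dot F_{-1}\ge\tfrac12g|\eta|^2-K(g^{-3}+a)F_1\ge-K(g^{-3}+a)F_{-1}.$$

Theorem 1 gives $\int_0^\infty a\,dt<\infty$. Hence $F_{-1}(t)$ is at least a positive multiple of $e^{-Kt/g^3}$. As $F_{-1}\le F_1\lesssim a^2$, it follows that $\gamma(g)\lesssim g^{-3}$.

Under (3), the same initial $(\xi,\mu)$ gives $F_1\asymp a^2$ and $\dot F_1\ge-KF_1^{3/2}$. Integration gives $\liminf t|z(t)|>0$.

*Part ii).* The upper bounds follow from Theorem 1 and, for $g=\infty$, from the function $U'$. Suppose that the lower bound fails. Then there is a sequence of gains, population sizes, and initial states along which $\alpha=\underline{\rm err}$ satisfies

$$\alpha/g^3=o(1/N),\qquad\alpha^2=o(1/N).\tag{16}$$

Since $\alpha\ge\delta_0/N$, we have $g\to\infty$ along this sequence.

For each member of the sequence, choose horizons $T_n\to\infty$ that attain $\underline{\rm err}$, and write

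$$\langle Y\rangle=\limsup_n\frac1{T_n}\int_0^{T_n}\mathbb EY\,dt.$$

Every test function $X$ below is $O(\sqrt t)$ on all paths, with a deterministic constant for each member. Indeed, $|\mu|$ grows at most linearly, $\Psi\lesssim|\pi|$, and Step 1 shows that $y$ and $h$ stay bounded. Therefore $Y\le Y'+\mathcal LX$ implies $\langle Y\rangle\le\langle Y'\rangle$.

*Step 1: the other variables are small.* The vector $\omega=(gy,h)$ obeys $\dot\omega=g(M\omega+(B\xi,0))$. It is bounded because $M$ is Hurwitz. The test function $\omega\cdot\Lambda\omega$ gives $\langle|\omega|^2\rangle\lesssim\alpha^2$.

By convexity of $\Psi$ and R2),

$$-A^\top\mu\cdot\nabla\Psi(-A^\top\mu)\ge\Psi(-A^\top\mu)\gtrsim\min\{|\mu|^2,|\mu|\}.$$

Also $v=\nabla\Psi(-A^\top\mu)+O(|\xi|+|y|)$. With $\chi(\mu)=\mu/\sqrt{1+|\mu|^2}$, it follows that

$$\mathcal L\big(-\chi(\mu)\cdot e\big)\ge\min\{|\mu|^2,1\}/K-K(|\xi|^2+|y|^2).$$

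Finally, (6) implies $\mathcal L\iota\le-\iota/K+Ka^2$ everywhere. These estimates and (16) give

$$\langle a^2+\iota\rangle\lesssim\alpha^2=o(1/N).\tag{17}$$

*Step 2: the fast variables are negligible.* For $0<\kappa\le1$, put

$$R_\kappa=\sqrt{F_\kappa+N^{-2}},\quad R=R_1,\quad\Xi=g|\eta|^2/R,\quad Q=\sqrt{|\mu|^2+|e|^2+N^{-2}}.$$

For every $\delta>0$, Young's inequality and $|e|\lesssim R$ give

$$\frac{|\eta|(|e|+|\eta|)}{gR}\le(\delta+g^{-2})\,\Xi+K_\delta\frac{|e|}{g^3}.\tag{18}$$

On the support of $x^*$ we have $x_i^k\lesssim x_i^{k*}$, so $r\lesssim\sqrt\Psi+\iota$. Concavity of the square root, (7), and (18) now yield

$$\mathcal LR\le\frac{\dot F_1+Kr/N}{2R}\le-\frac\Xi4+K\Big(\frac1N+\frac{|e|}{g^3}+a^2+\iota\Big).$$

By (16) and (17),

$$\langle\Xi\rangle\lesssim1/N.\tag{19}$$

Next, $|gLy|\le|\eta|+|\psi|/g$ and $|\psi|\lesssim|\mu|+|y|$. For large $g$ this implies

$$\pi=-A^\top\mu+O\big((|\mu|+|\eta|)/g\big).\tag{20}$$

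As $\Psi\lesssim|\pi|^2$, we get $R\lesssim Q+|\eta|$. Let $\vartheta=|\eta|/Q$. Treating the cases $|\eta|\le Q$ and $|\eta|>Q$ separately gives

$$\vartheta\lesssim\frac{|\eta|}R+\frac{N|\eta|^2}R\le\sqrt{N\Xi/g}+N\Xi/g.$$

Thus $\langle\vartheta\rangle\to0$ by (19).

*Step 3: the multiplier error is often comparable to $Q$.* Let $\theta=|\mu|/Q$, and use the bounded test function $X=\mu\cdot e/Q^2$. The motion of $\mu$ contributes at least $|e|^2/(PQ^2)-K\theta$ to $\mathcal LX$. A jump changes $X$ by $O(1/(NQ))$. By (20), the total jump rate is $\lesssim N(|\mu|+|\eta|+\iota)$. Hence

$$\mathcal LX\ge\frac{|e|^2}{PQ^2}-K(\theta+\vartheta+N\iota).$$

If $\iota>0$, then $N\iota\gtrsim1$. If $\iota=0$, then $\xi\in\mathcal T$, and the grid condition gives $|e|\gtrsim|\xi|\gtrsim1/N$. In both cases,

$$|e|^2/Q^2+\theta+N\iota\gtrsim1.$$

By (17) and Step 2, eventually $\langle\theta\rangle\ge2\theta_0$ for a constant $\theta_0>0$. Define

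$$\mathcal E=\{\theta\ge\theta_0,\ \vartheta\le1,\ a\le\varepsilon_0\}.$$

Since $\theta\le\theta_0+\mathbf 1_{\mathcal E}+\vartheta+a^2/\varepsilon_0^2$, eventually

$$\langle\mathbf 1_{\mathcal E}\rangle\ge\theta_0/2.\tag{21}$$

*Step 4: switches add more than the network removes.* Fix $\kappa\in(0,1]$ and take $g$ large in terms of $\kappa$. Along a line $x+tu$, with the PDM state fixed, (8) shows that

$$R_\kappa^2=\beta_1(t-t_0)^2+\beta_0,\qquad\beta_1\ge|Au|^2/(2P),\quad\beta_0\gtrsim\Psi.$$

The second derivative of $R_\kappa$ along this line is $\beta_0\beta_1/R_\kappa^3$. For $0\le t\le1$ we have $R_\kappa(x+tu)\le R(x)+K/N\lesssim R(x)$. Thus every bracket in (4), applied to $R_\kappa$, is $\gtrsim|Au|^2\Psi/R^3\ge0$, uniformly in $\kappa$.

On $\mathcal E$, R2) and (20) give $|\pi_{\mathcal T}|\gtrsim|\mu|\gtrsim Q\gtrsim R$. Hence $\Psi\gtrsim R^2$, and some switch within the support of $x^*$ has rate $\nu\gtrsim NR$. For this switch, $u\in\mathcal T$, so $|Au|\gtrsim1/N$. The sum in (4) is therefore $\gtrsim\mathbf 1_{\mathcal E}/N$, uniformly in $\kappa$.

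For the remaining term of (4), use (7), the bound $R_\kappa\gtrsim\sqrt\kappa R$, and (18) with $\delta=\kappa$. We obtain

$$\mathcal LR_\kappa\ge\frac{\mathbf 1_{\mathcal E}}{KN}-K\sqrt\kappa\,\Xi-K_\kappa\frac{|e|}{g^3}-K(a^2+\iota),$$

with $K$ independent of $\kappa$. Averaging and using (16), (17), (19), and (21) gives $\theta_0\le K\sqrt\kappa+o(1)$. This is false for small $\kappa$. ∎
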